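# How Long Must a Menu Be? Lower Bounds on Menu Size in Patient–Provider Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A health system that lets patients choose a provider can show each of them only a few options. We ask what a cap of $k$ options costs in the model of Raman and Wiberg, where menus are fixed in advance and patients take their favorite available provider one at a time. We assume a uniformly random response order, known exit utilities, and estimation errors that are i.i.d. uniform on $[-\varepsilon,\varepsilon]$. We measure welfare above the exit option.

For a lone patient facing equally rated providers, the cap costs at most $2\varepsilon/(k+1)$. We construct markets in which shared capacity makes it far more costly. First, in regular networks with unit capacities and no short cycles, where every eligible match has estimated value $\Delta\ge\varepsilon$, direct assignment is exactly optimal among capped menus whenever $k\ln(4k)\le\Delta/(150\varepsilon)$. This holds even when unrestricted choice nearly attains the omniscient welfare, and the threshold is tight up to a logarithmic factor in these networks. Second, for every $k\ge2$ and $\varepsilon\le1/8$, there is a market in which every menu with cap $k$ loses an $\Omega(1/\log k)$ fraction of the welfare of the best uncapped menu. A cap that guarantees a $1-\gamma$ fraction in all markets must therefore be $2^{\Omega(1/\gamma)}$. Long menus matter because they control the order in which providers fill.

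## 1 Introduction

When a primary care provider leaves, a health system must place many patients at once, with limited capacity and imperfect knowledge of what they want. Raman and Wiberg (2025) model this task as menu design. The system commits to a list of providers for each patient, and patients then respond in random order and choose for themselves. Each list has at most $k$ entries, because both display space and attention are limited.

Raman and Wiberg show that direct assignment, which they call Offer-One, has regret $O(\varepsilon C)$ against an omniscient benchmark. Here $\varepsilon$ is the noise level and $C$ is total capacity. They prove a lower bound of the same order in oversubscribed markets, and they propose an algorithm, SAM, that builds richer menus. They study the cap itself by simulation. There, SAM first beats Offer-One at about five options when $\varepsilon=0.25$ and at about ten when $\varepsilon=0.05$.

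We ask how far any algorithm can go under the cap. How many options does it need to beat Offer-One at all? How many does it need to come close to the best uncapped menu? For a lone patient facing equally rated providers, two options suffice for the first goal. For the second, $O(1/\gamma)$ options give a $1-\gamma$ fraction. We show that both answers change once patients share capacity, even with i.i.d. uniform noise and a uniformly random response order.

The first obstacle is stranding. One patient's choice can leave another with nothing. In a network without short cycles, we show that every capped menu strands patients in proportion to the choice it provides. A choice gains at most $\varepsilon$, while a stranded patient loses a whole match. More accurate estimates therefore call for longer menus before choice pays.

The second obstacle is timing. Two providers can be worth more when they are available together, so it matters which providers fill first. A long menu can steer early responders to one set of providers and later responders to another, although it was fixed before anyone responded. A menu of $k$ equally rated options can resolve time only to within about $1/\log k$. We build a market in which welfare falls linearly with this timing error.

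Under the noise and order assumptions above, our contributions are the following.

1. In regular unit-capacity networks of large girth, we determine up to a logarithmic factor the menu size needed to beat Offer-One (Theorem 1). This gives a regret lower bound for short menus in balanced markets, which the bound of Raman and Wiberg does not cover (Corollary 1).
2. We construct markets in which a cap of $k$ costs an $\Omega(1/\log k)$ fraction of the optimal welfare above exit (Theorem 2). Near-optimal menus can thus require exponentially many options (Corollary 2).

Both lower bounds apply to every menu, however it is computed.

## 2 Literature Review

The closest work is Raman and Wiberg (2025). Their lower bound compares menus with a benchmark that knows the true utilities, and it does not depend on $k$. We compare short menus with long menus that use the same information. Three further lines of work are relevant.

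### 2.1 Sparse Flexibility

A few options per request often capture most of the value of full flexibility (Jordan and Graves, 1995). In balanced symmetric production systems, average degree $O(\log(1/\gamma))$ gives a $1-\gamma$ fraction (Chen et al., 2015). Under independent vertex arrivals, $k$ options per request retain a $1-O(1/\sqrt k)$ fraction of the expected maximum matching size (Ahmadian et al., 2026). In these results a planner selects the final matching. In our setting patients select it, and no rate polynomial in $1/k$ is possible.

### 2.2 Short Lists and Menu Size

Faenza and Vuorinen (2025) study list length under serial dictatorship with random lists, and Arnosti (2022) gives a continuum model that covers incomplete lists. Agarwal and Cole (2023) show that lists of logarithmic length suffice for most agents in a model of stable matching with correlated utilities. Our lower bounds differ in holding against a designer who optimizes all lists jointly.

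Our question parallels the menu-size complexity of auctions (Hart and Nisan, 2013; Babaioff et al., 2017). There, large menus serve to screen a single buyer. Here they serve to coordinate many patients.

### 2.3 Greedy Matching

Sumner (1979) proved that if every maximal matching of a connected bipartite graph is perfect, then the graph is complete bipartite. Theorem 1(i) is a quantitative relative of this fact for graphs without short cycles. Mastin and Jaillet (2013) and Noiry et al. (2021) analyze greedy matching on random graphs, and Theorem 1(ii) is a routine calculation of the same kind.

We borrow two standard tools and reprove them in the form we need. One is the perturbation lemma of online matching (Karp et al., 1990; Birnbaum and Mathieu, 2008). The other is the locality of greedy algorithms under random order (Nguyen and Onak, 2008; Gamarnik and Goldberg, 2010).

## 3 Patient–Provider Matching Model

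### 3.1 Model Primitives

**Patients and Menus.** We use the model of Raman and Wiberg (2025). There are $N$ patients and $M$ providers, whose integer capacities sum to $C$. Patient $i$ has utility $\theta_{ij}=\hat\theta_{ij}+\delta_{ij}$ for provider $j$. The platform knows $\hat\theta$ and the distribution of $\delta$. A menu $X$ lists a set of providers for each patient, and it has *cap* $k$ if no set has more than $k$ members.

**Response Order.** Patients respond at independent uniform times $t_i\in[0,1]$, which gives a uniformly random order. A provider is *open* while it has capacity left. Its *closing time* is the time at which its last unit is taken, or $1$ if this never happens. A responding patient takes the best open provider on her menu, or exits if that is better.

**Benchmarks.** Offer-One computes an optimal assignment for $\hat\theta$ and offers each patient only her assigned provider. Offer-All offers every provider to everyone. The *regret* of a menu is its expected shortfall from the best menu chosen with knowledge of $\theta$.

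### 3.2 Network Markets

All our examples are *network markets*. Such a market consists of a bipartite eligibility graph, capacities, and parameters $0<\varepsilon\le1/8$ and $\varepsilon\le\Delta\le1/2$. Every exit utility is exactly $1/4$. The estimate $\hat\theta_{ij}$ is $1/4+\Delta$ for eligible pairs and $1/8$ otherwise. The errors $\delta_{ij}$ are i.i.d. uniform on $[-\varepsilon,\varepsilon]$ and independent of the response times.

Almost surely, eligible providers beat the exit option and ineligible ones do not. We may therefore treat a menu as a subgraph of the eligibility graph. Let $W(X)$ be the expected total *surplus*, meaning utility above exit. Let $W_k$ be its maximum over menus with cap $k$, and let $W_\infty$ be its maximum over all menus.

The options that a patient finds open are independent of her own errors. If she finds $s\ge1$ of them, she takes each with probability $1/s$, and her expected surplus is
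$$\Delta+\varepsilon-\frac{2\varepsilon}{s+1}.\tag{1}$$

We will often compare two runs of the response process.

**Lemma 1 (One Extra Unit).** *Fix the menu, utilities, and response times. Obtain a second run by deleting one patient or by adding one unit of capacity. At every time, the second run has the same remaining capacities as the first, apart from at most one extra unit at one provider. Hence no closing time decreases, and the increases sum to at most $1$.*

*Proof.* The deletion or addition creates at most one extra unit. Afterward, a patient chooses differently only if she takes the extra unit at a provider that is closed in the first run. The extra unit then moves to the provider she takes in the first run, or vanishes if she exits there. A provider holds the extra unit throughout the interval between its two closing times, so these intervals are disjoint. ∎

## 4 When Short Menus Have No Value

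We first ask how long a menu must be to improve on Offer-One. The girth of a graph is the length of its shortest cycle. Regular bipartite graphs of any degree $d\ge2$ and arbitrarily large girth exist: take the bipartite double covers of the regular graphs of Erdős and Sachs (1963).

With unit capacities, such a network has $N=M=C$ and contains a perfect matching. Offer-One therefore has surplus $\Delta N$, and no allocation has surplus above $(\Delta+\varepsilon)N$.

**Theorem 1 (Break-Even Menu Size).** *For every $d\ge2$ there is a number $g_0(d)$ such that the following holds. Consider a network market with unit capacities whose eligibility graph is $d$-regular and has girth at least $g_0(d)$. Let $2\le k\le d$.*

*(i) If $150\,k\ln(4k)\le\Delta/\varepsilon$, then $W_k=\Delta N$. That is, Offer-One is optimal among menus with cap $k$.*

*(ii) For all $\Delta$ and $\varepsilon$,*
$$W_k\ge\Big(\Delta+\varepsilon-\frac{\Delta+2\varepsilon\ln(4k)}{k}\Big)N.$$

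To prove (i), we remove one patient and look at her options at the end of the process. If they are likely to be gone, she is stranded whenever she responds late enough. Otherwise, by exercising choice she may pass over a provider whom nobody else takes. Either way, her choice is paid for by unmatched patients or unused capacity. For (ii), we offer a $k$-regular subgraph. The full proof is in Appendix A.

Write $\rho=\Delta/\varepsilon$. For large $\rho$ and sufficiently large $d$, the smallest cap that beats Offer-One is thus $\Omega(\rho/\log\rho)$ and $O(\rho)$. Below the threshold in (i), the whole value of choice is lost.

**Corollary 1 (Regret in Balanced Markets).** *Let $\gamma>0$ and $k\ge2$, and suppose that $150\,k\ln(4k)\le\Delta/\varepsilon$. There is a network market with $N=C$ in which every menu with cap $k$ has regret at least $(1-\gamma)\varepsilon C$, while Offer-All has regret at most $\gamma\varepsilon C$.*

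*Proof.* Choose $d\ge k$ with $\Delta+2\varepsilon\ln(4d)\le\gamma\varepsilon d$. With cap $d$, the menu used for Theorem 1(ii) is the entire network, which is equivalent to Offer-All. Offer-All and the omniscient benchmark thus both have expected surplus between $(\Delta+(1-\gamma)\varepsilon)N$ and $(\Delta+\varepsilon)N$. Now apply Theorem 1(i). ∎

## 5 When Near-Optimal Menus Are Exponentially Long

Theorem 1(i) needs the noise to be small relative to the value of a match. We now set $\Delta=\varepsilon$, so that the surpluses of eligible pairs are i.i.d. uniform on $[0,2\varepsilon]$.

### 5.1 The Market

Fix an integer $L\ge3$ and a multiple $n$ of $L\cdot(2L)!$. For $g=1,\dots,L$, let
$$a_g=\frac gL,\qquad m_g=\frac{n}{L(1-a_g/2)},\qquad c_g=\frac{m_ga_g}{2}.$$
Both $m_g$ and $c_g$ are integers. The market has $L$ groups, and group $g$ contains:

- one *clinic* with capacity $c_g$;
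- $m_g$ *solo providers* with capacity $1$;
- one *local patient* for each solo provider, eligible only for that provider and the group's clinic.

There are also $n$ *flexible patients*, each eligible for every solo provider and for no clinic. Define
$$m=\sum_g m_g,\qquad P=\sum_g m_ga_g,\qquad U=\varepsilon\Big(2n+\frac43P\Big).$$
Then $n/L\le m_g\le2n/L$, so $N=n+m\le3n$. Moreover,
$$\sum_g c_g=m-n=P/2.\tag{2}$$

The number $U$ is the value of an ideal schedule. By (1), a local patient expects $4\varepsilon/3$ when both of her options are open and $\varepsilon$ when one is. She uses one unit of capacity in either case, so her two options should close together.

Flexible patients, however, take solo providers throughout the process. Ideally they exhaust one group at a time, finishing group $g$ near time $a_g$, just as its clinic fills. Then about $P$ local patients have a choice, and each flexible patient receives nearly $2\varepsilon$.

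### 5.2 The Cost of a Cap

**Theorem 2 (Slow Convergence in Menu Size).** *There is an absolute constant $B\ge1$ such that the market above, with $\Delta=\varepsilon\le1/8$, has the following properties.*

*(i) For every $k\ge1$,*
$$W_k\le U-\frac{\varepsilon n}{60(\log_2k+2)}+2\varepsilon L\sqrt n.$$

*(ii) If $n$ is sufficiently large given $L$, and $K=2L^{4L}$, then $W_K\ge U-B\varepsilon n/L$.*

For (ii), we give each flexible patient many options from group 1, far fewer from group 2, and so on. Whenever she responds, most of her open options belong to the earliest group that is not yet nearly exhausted. The next lemma shows that such geometric growth cannot be avoided.

**Lemma 2 (Short Menus Keep Poor Time).** *Let $S(t)$, $t\in[0,1]$, be sets that shrink as $t$ grows, with $|S(0)|\le k$. Give each $j\in S(0)$ a real label $z_j$. Draw $t$ uniformly and then draw $j$ uniformly from $S(t)$. Let $\ell=|t-z_j|$, or $\ell=1$ if $S(t)$ is empty. Then*
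$$\mathbb E[\ell]\ge\frac1{8(\log_2k+2)}.$$

*Proof.* For $0\le p\le\lfloor\log_2k\rfloor$, let $I_p$ be the interval on which $2^p\le|S(t)|<2^{p+1}$. If it is nonempty, at least $2^p$ elements belong to $S(t)$ throughout $I_p$. At each time in $I_p$, each of them is drawn with probability at least $2^{-p-1}$. Since $\int_I|t-z|\,dt\ge|I|^2/4$ for every interval $I$ and every $z$, the interval $I_p$ contributes at least $|I_p|^2/8$ to $\mathbb E[\ell]$.

The interval on which $S(t)$ is empty obeys the same bound. There are at most $\log_2k+2$ intervals and their lengths sum to $1$, so Cauchy–Schwarz gives the result. ∎

To prove Theorem 2(i), we show that every menu falls short of $U$ in proportion to the gaps between the closing times of solo providers and their clinics, up to lower-order terms. We then apply Lemma 2 to each flexible patient, with clinic closing times as labels. The full proof is in Appendix B.

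**Corollary 2 (Exponential Menu Size).** *For every $k\ge1$ and $0<\varepsilon\le1/8$, there is a network market with*
$$W_k\le\Big(1-\frac1{720(\log_2k+2)}\Big)W_\infty.$$
*Hence a cap that guarantees $W_k\ge(1-\gamma)W_\infty$ in all network markets must satisfy $k\ge2^{1/(720\gamma)-2}$.*

*Proof.* Let $h=\log_2k+2$ and $L=\lceil240Bh\rceil$. Take $n$ large enough that Theorem 2(ii) applies and $2L\sqrt n\le n/(240h)$. Then
$$W_\infty-W_k\ge\frac{\varepsilon n}{120h}\ge\frac{\varepsilon N}{360h}.$$
Finally, $0<W_\infty\le2\varepsilon N$. ∎

The analysis of this construction is nearly tight. For large $L$ and $n$, a cap of $2^{O(L\log L)}$ comes within $2B\varepsilon n/L$ of $W_\infty$, and a cap of $2^{\Omega(L)}$ is needed to do so.

## 6 Discussion

The two constructions suggest two lessons for menu design.

**Insight #1: A little choice can be worth nothing when broad choice is worth a great deal.** In the networks of Theorem 1, the best short menu is direct assignment. A trial that finds no benefit from a few options may therefore say little about offering many.

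**Insight #2: Options coordinate patients as well as inform the match.** A flexible patient needs only $O(1/\gamma)$ open options to receive a $1-\gamma$ fraction of her largest possible surplus. The rest of her menu serves other patients, by controlling which capacity she uses at each time.

**Limitations.** Our markets are worst-case constructions. They are large, and the constants are too weak to predict losses at a particular cap such as $k=25$. Theorem 1 leaves a logarithmic gap. Our upper bounds concern only the markets we construct, and we do not know whether some cap depending only on $\gamma$ suffices in every network market.

## 7 Conclusion

A cap on menu size limits what any improvement to SAM can achieve, even with uniform noise and a uniformly random response order. In some markets, beating direct assignment takes nearly $\Delta/\varepsilon$ options. In others, coming within a fraction $\gamma$ of the best surplus takes $2^{\Omega(1/\gamma)}$ options. Both effects arise because patients share capacity and choose for themselves.

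## References

- Agarwal, I., and R. Cole. 2023. Stable matching: Choosing which proposals to make. arXiv:2204.04162.
- Ahmadian, S., E. Cohen, and M. Roghani. 2026. Locally sparsified, globally near-optimal: Matching under independent vertex arrivals. arXiv:2609.27161.
- Arnosti, N. 2022. A continuum model of stable matching with finite capacities. arXiv:2205.12881.
- Babaioff, M., Y. Gonczarowski, and N. Nisan. 2017. The menu-size complexity of revenue approximation. *STOC*.
- Birnbaum, B., and C. Mathieu. 2008. On-line bipartite matching made simple. *SIGACT News* 39.
- Chen, X., J. Zhang, and Y. Zhou. 2015. Optimal sparse designs for process flexibility via probabilistic expanders. *Operations Research* 63.
- Erdős, P., and H. Sachs. 1963. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg* 12.
- Faenza, Y., and A. Vuorinen. 2025. Longer lists yield better matchings. arXiv:2506.06217.
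- Gamarnik, D., and D. Goldberg. 2010. Randomized greedy algorithms for independent sets and matchings in regular graphs: Exact results and finite girth corrections. *Combinatorics, Probability and Computing* 19.
- Hart, S., and N. Nisan. 2013. The menu-size complexity of auctions. *EC*.
- Jordan, W., and S. Graves. 1995. Principles on the benefits of manufacturing process flexibility. *Management Science* 41.
- Karp, R., U. Vazirani, and V. Vazirani. 1990. An optimal algorithm for on-line bipartite matching. *STOC*.
- Mastin, A., and P. Jaillet. 2013. Greedy online bipartite matching on random graphs. arXiv:1307.2536.
- Nguyen, H., and K. Onak. 2008. Constant-time approximation algorithms via local improvements. *FOCS*.
- Noiry, N., F. Sentenac, and V. Perchet. 2021. Online matching in sparse random graphs: Non-asymptotic performances of greedy algorithm. arXiv:2107.00995.
- Raman, N., and H. Wiberg. 2025. Matching with choice: Menu design for patient–provider assignment. arXiv:2502.10353.
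- Sumner, D. 1979. Randomly matchable graphs. *Journal of Graph Theory* 3.

## Appendix A: Break-Even Proofs

All capacities in this appendix are $1$. Fix a menu with cap $k\ge2$, and let $D=\lceil2k\ln(4k)\rceil$. We use the following notation:

- $q_i$ is the probability that patient $i$ finds at least two options open;
- $f_i$ is the probability that she finds none open;
- $u_j$ is the probability that provider $j$ is never taken;
- $d_j$ is the number of patients offered $j$;
- $O_i$ is the set of options $j$ of patient $i$ with $d_j\le D$.

### A.1 Choice and Waste on Trees

**Lemma 3 (Choice Forces Waste).** *If the menu graph is a tree, then every patient $i$ satisfies*
$$q_i\le24Df_i+8\sum_{j\in O_i}u_j.$$

*Proof.* Delete $i$. Her options now lie in different components and evolve independently. Let $x_j(t)$ be the probability that option $j$ is open at time $t$ in this run.

For each other patient $h$ offered $j$, take the branch of the tree that hangs from $j$ through $h$. Run this branch together with $j$ as a separate market. Let $y_h(t)$ be the probability that $h$ has not taken $j$ by time $t$ there. Whenever $h$ responds, $j$ is one of at most $k$ open options, so $1/k\le-y_h'\le1$.

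The branches are independent and do not interact until $j$ is first taken. Hence $x_j=\prod_hy_h$. This gives $x_j(t)\le(1-t/k)^{d_j-1}$ and
$$-x_j'\le\sum_h\prod_{h'\ne h}y_{h'}=(d_j-1)x_j+\sum_h(1-y_h)\prod_{h'\ne h}y_{h'}\le d_jx_j+1.$$
The last step holds because the final sum is the probability that exactly one branch has taken $j$.

For $t\ge1/2$, each option outside $O_i$ has $x_j(t)\le e^{-D/(2k)}\le1/(4k)$. Together these options contribute at most $1/4$ to the expected number that are open. For the rest, put $\mu(t)=\sum_{j\in O_i}x_j(t)$. Then $-\mu'\le D\mu+k\le D(\mu+1)$, so
$$\mu(t)+1\le(\mu(1)+1)e^{D(1-t)}.$$

*Case 1: $\mu(1)\le1/4$.* For $t\ge1-1/(6D)$, we have $\mu(t)\le\frac54e^{1/6}-1<\frac12$. If $i$ responds at such a time, she finds at most $3/4$ open options in expectation, and hence none with probability at least $1/4$. Thus $24Df_i\ge1\ge q_i$.

*Case 2: $\mu(1)>1/4$.* Fix $j\in O_i$. With probability $x_j(1)$, provider $j$ is never taken in the run without $i$. Independently, with probability at least $q_i$, some other option is open when $i$ responds. Given both events, $i$ passes over $j$ with probability at least $1/2$. The component of $j$ then evolves as if she were absent, and $j$ is never taken. So $u_j\ge x_j(1)q_i/2$, and summing gives $\sum_{j\in O_i}u_j\ge q_i/8$. ∎

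### A.2 From Trees to Large Girth

For an integer $R\ge1$, the *local market* of patient $i$ consists of the patients within distance $2R$ of $i$ in the menu graph, together with all their options. It is a tree when the girth exceeds $4R+2$.

**Lemma 4 (Locality).** *Suppose that the menu graph has maximum degree at most $d$, and let $\zeta=d^{2R+2}/(R+1)!$. Use the same times and utilities in the full market and in the local market of $i$. With probability at least $1-\zeta$, all patients within distance $2$ of $i$ make the same choice in both.*

*Proof.* Call a patient *affected* if she lies outside the local market or chooses differently in the two runs. An affected patient inside the local market shares an option with an affected patient who responded earlier.

Suppose that a patient within distance $2$ of $i$ is affected. Following this relation from her, we need at least $R$ steps to leave the local market. We obtain $R+1$ patients with decreasing response times, where consecutive patients share an option. There are at most $d^{2R+2}$ candidate sequences, and each has decreasing times with probability $1/(R+1)!$. ∎

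### A.3 Proof of Theorem 1

Since $\zeta\to0$ as $R\to\infty$, we can choose $R=R(d)$ so that, for all $2\le k\le d$,
$$(1+24D+8k)\zeta\le\frac1{4d}\qquad\text{and}\qquad6\zeta\le\frac1{k(k+1)}.$$
Let $g_0(d)=4R+3$.

**Part (i).** Fix a menu $X$ with cap $k$ and a patient $i$ with at least two options. With probability at least $1/(2d)$, she responds before everyone else who is offered either of two fixed options of hers. Hence $q_i\ge1/(2d)$.

Apply Lemma 3 to her local market, in which her options have the same degrees as in $X$. By Lemma 4, passing to the full market changes each probability in that inequality by at most $\zeta$. The total error is at most $1/(4d)\le q_i/2$. Therefore
$$q_i\le48Df_i+16\sum_{j\in O_i}u_j.$$
This also holds for patients with fewer than two options, who have $q_i=0$.

Since $N=M$, the sums $\sum_if_i$ and $\sum_ju_j$ have a common value $w$. Each provider lies in at most $D$ of the sets $O_i$, so $\sum_iq_i\le64Dw$. By (1),
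$$W(X)\le\Delta(N-w)+\varepsilon\sum_iq_i\le\Delta N-(\Delta-64D\varepsilon)w.$$
For $k\ge2$ we have $64D\le150\,k\ln(4k)$. Hence $W(X)\le\Delta N$, which Offer-One attains.

**Part (ii).** A regular bipartite graph is a union of edge-disjoint perfect matchings. Let $X$ be the union of $k$ of them. All local markets are then the same regular tree. When its central patient is deleted, her $k$ options are open at time $t$ independently, with a common probability $x(t)$.

By Lemmas 1 and 4, each provider is open at time $t$ in the full market with probability at most $x(t)+\zeta$. At least $(1-t)N$ providers are open in expectation, so $x(t)\ge1-t-\zeta$.

By (1), a patient who finds $s\ge0$ options open has expected surplus at least $\Delta+\varepsilon-\psi(s)$, where
$$\psi(s)=\Delta\,\mathbf 1[s=0]+\frac{2\varepsilon}{s+1}.$$
The function $\psi$ is decreasing and lies in $[0,3\Delta]$. In the local market, $s$ is $\mathrm{Bin}(k,x(t))$ with $t$ uniform. Passing to the local market costs at most $3\Delta\zeta$, and so does shifting $t$ by $\zeta$. When $p$ is uniform on $[0,1]$, $\mathrm{Bin}(k,p)$ is uniform on $\{0,\dots,k\}$. Hence
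$$\mathbb E[\psi(s)]\le\frac{1}{k+1}\Big(\Delta+2\varepsilon\sum_{s=0}^k\frac1{s+1}\Big)+6\Delta\zeta\le\frac{\Delta+2\varepsilon\ln(4k)}k.$$
Summing over patients completes the proof. ∎

## Appendix B: Exponential Menu Size Proofs

We measure surplus in units of $\varepsilon$, so $U=2n+4P/3$. A local patient expects $4/3$, $1$, or $0$ when she finds two, one, or no options open. A flexible patient receives at most $2$. We use the index $j$ for both a solo provider and its local patient.

### B.1 Proof of Theorem 2(i)

Fix a menu $X$ with cap $k$. Let $F$ be the number of unmatched flexible patients, and let $\tau_j$ be the closing time of solo provider $j$. Let $J$ be the set of solo providers not taken by their own local patients. Define
$$b=\frac4{15},\qquad\kappa=\frac2{15},\qquad r(t)=\frac{b(1-t)}{1-t/2}.$$
One can view $r(t)$ as a shadow price for serving a flexible patient at time $t$. We have $b+\kappa/2=1/3$, $r(0)=b$, $r(1)=0$, and $\kappa\le-r'\le1$ on $[0,1]$.

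**Step 1: Accounting.** For each local patient $j$, define
$$Y_j=\tfrac13\,\mathbf 1[\text{she finds two options open}]-\kappa\,\mathbf 1[\text{she takes the clinic}]+r(\tau_j)\,\mathbf 1[j\in J].$$
Let $Z_1$ count the local patients who take a clinic, and let $Z_2$ count those who find two options open. By (2), $Z_1\le P/2$, and at most $m-(n-F)=P/2+F$ local patients take solo providers. Hence
$$W(X)\le2n+P+\mathbb E\big[Z_2/3-F\big]\le2n+P+\mathbb E\big[Z_2/3+\kappa(P/2-Z_1)-F\big].$$

Each $j\in J$ is either taken by a flexible patient at time $\tau_j$ or has $r(\tau_j)=r(1)=0$. So $\sum_{j\in J}r(\tau_j)$ is the sum of $r(t_i)$ over matched flexible patients. Its expectation is at least $n\int_0^1r-b\,\mathbb E[F]$. Since $r$ is decreasing,
$$n\int_0^1r\ge\frac nL\sum_gr(a_g)=b\sum_gm_g(1-a_g)=b(m-P).$$
Thus $\sum_j\mathbb E[Y_j]\ge\mathbb E[Z_2/3-\kappa Z_1-bF]+b(m-P)$. Substituting this into the bound on $W(X)$ and using $b+\kappa/2=1/3$ gives
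$$W(X)\le U-(1-b)\,\mathbb E[F]-\sum_j\big(b-\mathbb E[Y_j]\big).\tag{3}$$

**Step 2: The cost of closing at different times.** Consider the run without local patient $j$. Let $T_j$ be the closing time of her solo provider in that run. Let $T'_j$ be the closing time of her clinic in that run if she is offered both options, and let $T'_j=0$ otherwise. These variables are independent of her own response time and errors.

By Lemma 1, $T_j\ge\tau_j$. We claim that
$$\sum_{j\in J}(T_j-\tau_j)\le L.\tag{4}$$
If patient $j$ exits, then $T_j=\tau_j$. If she takes the clinic of group $g$, deleting her has the same effect on everyone else as adding one unit to that clinic. This perturbed run is the same for all such patients in group $g$. By Lemma 1, each group therefore contributes at most $1$, which proves (4).

Let $Y'_j$ be $Y_j$ with $r(T_j)$ in place of $r(\tau_j)$. By (4) and $|r'|\le1$, we have $\sum_jY_j\le\sum_jY'_j+L$. Now condition on $(T_j,T'_j)=(t,a)$.

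- Suppose that she is offered both options and $t\le a$. She finds both open with probability $t$. She takes her solo provider with probability $t/2$ and the clinic with probability $t/2+a-t$. The conditional mean of $Y'_j$ is
$$bt-\kappa(a-t)+(1-t/2)r(t)=b-\kappa(a-t).$$
- Suppose that she is offered both options and $t>a$, or that she is offered only her solo provider, so that $a=0$. She finds both open with probability $a$. She takes the clinic with probability $a/2$ and her solo provider with probability $t-a/2\ge t/2$. The conditional mean is at most
$$ba+(1-t/2)r(t)=b-b(t-a).$$
- Suppose that she is not offered her solo provider, so that $a=0$. Then $Y'_j\le r(t)\le b-\kappa t$.

In every case the conditional mean is at most $b-\kappa|t-a|$. Since $1-b\ge\kappa$, inequality (3) yields
$$W(X)\le U+L-\kappa\,\mathbb E\Big[F+\sum_j|T_j-T'_j|\Big].\tag{5}$$

**Step 3: Clinic closing times are stable.** Let $A_g$ be the closing time of clinic $g$ in the actual run. If fewer than $c_g$ patients are offered this clinic, it never fills in any run, and we set $G_g=0$.

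Otherwise, *mark* each local patient who is offered this clinic and prefers it to her solo provider. A marked patient takes the clinic whenever she finds it open. Let $G_g$ be the length of the longest open subinterval of $[0,1]$ in which no marked patient responds.

Deleting a flexible patient, or a local patient $j\in J$, moves the clinic's closing time to a point of $[A_g,A_g+G_g]$. To see this, note that deleting a patient who exits changes nothing. In the other cases, the deleted patient is not a marked patient who responds after $A_g$. If $A_g<1$, Lemma 1 leaves the clinic at most one unit after time $A_g$, so it closes by the next marked response. If there is no such response, then $1-A_g\le G_g$.

To bound $G_g$ in the second case, let $\omega(t)$ be the distance from $t$ to the next marked response, or to $1$ if there is none. At least $c_g$ patients are offered the clinic, and each is marked independently with probability $1/2$. So $\Pr[\omega(t)>x]\le e^{-c_gx/2}$ and $\mathbb E[\omega(t)]\le2/c_g$. Since $\int_0^1\omega\ge G_g^2/2$, we get $\mathbb E[G_g]\le2/\sqrt{c_g}$. With $c_g\ge n/(2L^2)$ and $m\le2n$, this gives
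$$\sum_gm_g\,\mathbb E[G_g]\le6L\sqrt n.\tag{6}$$

**Step 4: Applying the timing lemma.** Fix a flexible patient $i$ and condition on the run without her. Let $S(t)$ be the set of her options that are open at time $t$ in that run. For a solo provider $j$ in group $g$, let $z_{ij}$ be the closing time of clinic $g$ in that run if local patient $j$ is offered both options. Let $z_{ij}=0$ otherwise.

Put $\ell_i=|t_i-z_{ij}|$ if $i$ takes $j$, and put $\ell_i=1$ if she is unmatched. Her response time is uniform and she chooses uniformly from $S(t_i)$. Lemma 2 therefore gives $\mathbb E[\ell_i]\ge1/(8(\log_2k+2))$.

If $i$ takes a provider $j$ in group $g$, then $j\in J$ and $t_i=\tau_j$. By Step 3, $|T'_j-z_{ij}|\le G_g$. Hence
$$\ell_i\le(T_j-\tau_j)+|T_j-T'_j|+G_g.$$
Different patients take different solo providers. Summing over flexible patients and using (4) and (6),
$$\frac n{8(\log_2k+2)}\le\mathbb E\Big[F+\sum_j|T_j-T'_j|\Big]+L+6L\sqrt n.$$
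Insert this into (5). The result follows because $\kappa/8=1/60$ and $L+\kappa(L+6L\sqrt n)\le2L\sqrt n$. ∎

### B.2 Proof of Theorem 2(ii)

All constants in $O(\cdot)$ are absolute.

**The menu.** Offer each local patient both of her options. Let $Q=L^4$ and $k_g=Q^{L+1-g}$. For each $g$, offer each flexible patient an independent, uniformly random set of $k_g$ solo providers from group $g$. This is possible for large $n$, and the cap is at most $2Q^L=K$. It suffices to bound the surplus on average over these draws.

**Phases.** Let $\phi_0=0$. Let $\phi_g$ be the first time $t\ge\phi_{g-1}$ at which at most $m_g/L^2$ solo providers of group $g$ remain open, or $1$ if there is no such time. *Phase $g$* is the interval $(\phi_{g-1},\phi_g]$. A flexible patient who responds in phase $g$ *strays* if she does not take a provider from groups $1,\dots,g$.

Given the history before such a patient responds, her menu is still uniformly random. Her number of open options in group $g$ is hypergeometric. Its mean is at least $k_g/L^2\ge L^2$, and its variance is at most its mean. By Chebyshev's inequality, this number is at least $k_g/(2L^2)$ except with probability $4/L^2$.

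She has at most $2k_g/Q$ options in later groups. So she strays with probability at most $4/L^2+4L^2/Q=8/L^2$. By (1), her expected surplus is at least $2-12/L^2$.

For large $n$, the following statements all hold with probability at least $1-1/L$. The first follows from Azuma's inequality, and the others follow from the Glivenko–Cantelli theorem.

- At most $9n/L^2$ patients stray.
- In every interval $I$, the number of flexible patients who respond is $n|I|\pm n/L^2$.
- In every interval $I$ and group $g$, the number of responding local patients who prefer the clinic is $m_g|I|/2\pm n/L^2$. The same holds for those who prefer their solo provider.

We work on this event until the last step.

**Phases end on schedule.** Let $e_0=0$ and $e_g=|\phi_g-a_g|$. Fix $g\ge1$, and put
$$\eta=e_{g-1}+1/L,\qquad v=\max\{0,\min\{\phi_{g-1},\,a_g-21/L\}\}.$$
Then $v\le\phi_{g-1}$, and both $|v-a_g|$ and $\phi_{g-1}-v$ are $O(\eta)$.

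Up to time $\phi_{g-1}$, the only flexible patients who take providers in group $g$ are strays. So by any time $t\le\phi_{g-1}$, clinic $g$ has received at most
$$m_gt/2+10n/L^2\le m_g(t+20/L)/2$$
patients. It is therefore open throughout $[0,v]$. This has two consequences.

(a) Every local patient of group $g$ who responds by time $v$ finds both options open, unless a stray took her solo provider. At least $m_ga_g-O(\eta n/L)$ of them thus find both open.

(b) A solo provider of group $g$ is closed at time $v$ exactly when a stray has taken it, or its local patient has responded and prefers it. The number still open is
$$m_g(1-v/2)\pm10n/L^2=n/L\pm O(\eta n/L).$$

A flexible patient in phase $g$ either strays, takes one of at most $2n/L^2$ providers left over from earlier groups, or takes a provider counted in (b). Hence
$$\phi_g-\phi_{g-1}\le1/L+O(\eta/L).$$
In particular $\phi_g-v=O(\eta)$, so local patients take only $O(\eta n/L)$ of the providers in (b) by time $\phi_g$.

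If $\phi_g<1$, all but $m_g/L^2$ of the providers in (b) have been taken by time $\phi_g$. Apart from those taken by local patients and strays, they went to flexible patients in phase $g$. Thus $\phi_g-\phi_{g-1}\ge1/L-O(\eta/L)$. If $\phi_g=1$, then $\phi_g\ge a_g$ and only the upper bound is needed. In both cases,
$$e_g+\frac1L\le\Big(1+O\Big(\frac1L\Big)\Big)\Big(e_{g-1}+\frac1L\Big).$$
Iterating at most $L$ times gives $e_g=O(1/L)$ for every $g$.

**Surplus.** By (a), at least $P-O(n/L)$ local patients find both options open. Since $\phi_L=1-O(1/L)$, at least $n-O(n/L)$ flexible patients respond during some phase. These bounds hold with probability at least $1-1/L$, so they also hold in expectation with larger constants.

Whether a patient is counted depends only on her response time and the history before it. Each counted local patient therefore has conditional expected surplus $4/3$, and each counted flexible patient has at least $2-12/L^2$. All other surpluses are nonnegative. The expected total is at least $2n+4P/3-O(n/L)=U-O(n/L)$. ∎
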